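# From One Sensor to Heterogeneous Networks: Optimal Preprocessing Delays for Scalar State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a processing network, each sensor decides how long to refine its data before sending them to a fusion center. Ballotta, Schenato and Carlone found the optimal delay for a scalar linear system observed by one sensor, or by identical sensors forced to use a common delay. We solve the problem for any number of heterogeneous sensors with individual delays. We assume a scalar Gauss–Markov state, reliable links, smooth increasing log-concave precisions, and smooth convex communication delays. With constant fusion delays, the steady-state error variance has exactly one stationary point. This point is the global minimizer, and no time-varying open-loop schedule has a smaller long-run average variance. Choosing the active sensors as well is NP-hard. In a real-number model of computation, we approximate the best equivalent age of the estimate by a fully polynomial scheme for constant fusion delays, and by a polynomial scheme for nonincreasing ones. For vector states, uniqueness fails in dimension two, and in unbounded dimension the optimal cost is NP-hard to approximate within exponential factors.

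## 1. Introduction

Robot teams, camera networks and vehicle fleets increasingly process data where they are acquired. A device that computes for longer delivers a more accurate and often shorter message, but the message describes an older state. In a real deployment, processors, algorithms and links all differ between devices. The best runtime of one device then depends on what the others deliver, and when.

Ballotta, Schenato and Carlone (2020a) introduced *processing networks* to study this trade-off. Their main theorem concerns a scalar system with drift coefficient $a$ and process noise intensity $q$, observed by one sensor whose noise intensity is $b/\tau$ after preprocessing for time $\tau$. The steady-state error variance has a unique minimizer, the positive root of

$$\frac qb\,\tau^3+a^2\tau^2=\frac14. \tag{1}$$

They also treat other noise laws and data compression, partly through graphical checks of quasi-convexity, and they reduce identical sensors with a common delay to one virtual sensor. In each case a single delay is optimized. The heterogeneous problem is posed but not solved. The journal version (Ballotta et al., 2020b) has an analytical result of the same scope and uses greedy search for heterogeneous networks.

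Related work in networking and edge computing changes the model. Gatsis et al. (2018) trade latency against reliability on a single link. Tripathi et al. (2021) design processing times for agents that share a channel and have separate costs. Ballotta et al. (2024) apply reinforcement learning to sensors with finitely many modes and mode-dependent sampling rates. In our problem the sensors observe the same state, so they are coupled through the filter.

In control, budgeted sensor selection for multivariate Kalman filtering is NP-hard (Zhang et al., 2017) and has no constant-factor approximation unless P = NP (Ye et al., 2021). These results concern the choice of sensors rather than their runtimes. To our knowledge, no global optimality or approximation guarantee was available for the heterogeneous model of Ballotta et al. (2020a).

We make three contributions, under the assumptions of Section 2. First, for a scalar state and constant fusion delays, we extend the single-sensor theorem to heterogeneous networks with log-concave precisions and convex communication delays (Section 3). We characterize the unique optimum and show that it remains optimal among time-varying open-loop schedules. Second, we prove that joint sensor selection and delay design is NP-hard for a scalar state, and we give approximation schemes for it (Section 4). Third, we show that uniqueness and approximability both fail for vector states (Section 5). Section 6 concludes.

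Several of our tools are classical. The variational form of the Riccati equation is the filtering–control duality of Kalman and Bucy (1961). Certifying a design through the linearization of a concave criterion is the idea of the equivalence theorem of Kiefer and Wolfowitz (1960). Le Ny et al. (2011) bound the performance of sensor schedules by convexity and time averaging. We also use the log-concavity of tails of log-concave functions (see Bagnoli and Bergstrom, 2005) and rounding in the style of Ibarra and Kim (1975). The new observation is that the marginal value of a measurement is log-concave in its age, whatever constant delays the sensors use.

## 2. Estimation in heterogeneous processing networks: problem formulation

### 2.1 Components of the network

We use the continuous-time model of Ballotta et al. (2020a), with more general sensor laws.

**Dynamical system.** The scalar state obeys $dx_t=ax_t\,dt+dw_t$, where $a\in\mathbb R$ and $w$ is a Brownian motion of intensity $q>0$. The initial state is Gaussian with variance $p_0>0$.

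**Smart sensors.** Sensor $i\in\mathcal N=\{1,\dots,N\}$ acquires data continuously and chooses a preprocessing delay $\tau_i\in I_i$. It reports $x_t$ in white Gaussian noise of intensity $1/r_i(\tau_i)$. We call $r_i$ its *precision*. The noises and the initial state are mutually independent.

**Communication.** Links are reliable and work in parallel. With communication delay $\tau_{c,i}$, the data of sensor $i$ arrive at age $d_i(\tau_i)=\tau_i+\tau_{c,i}(\tau_i)$.

**Fusion center.** Each active sensor adds a fusion delay $f_i(\tau_i)\ge0$, where $f_i$ is nonincreasing. Let $F$ be the sum of these delays. The estimate of $x_t$ is its conditional mean given the data acquired by each active sensor $i$ up to time $t-d_i(\tau_i)-F$.

**Assumption 1 (Regularity).** Each $I_i$ is $[0,\infty)$ or $(0,\infty)$. The functions $r_i$ and $\tau_{c,i}$ are $C^1$ on $I_i$, with $r_i>0$, $r_i'>0$ and $\tau_{c,i}\ge0$. If $0\notin I_i$, then $r_i(\theta)\to0$ or $d_i(\theta)\to\infty$ as $\theta\to0$.

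**Assumption 2 (Diminishing returns).** Each $\log r_i$ is concave and each $\tau_{c,i}$ is convex.

These assumptions cover all the noise intensities of Ballotta et al. (2020a), namely $b/\tau$, $b/\tau^\gamma$ and $be^{-\gamma\tau}$. They cover both of their communication models, constant and $c/\tau$. They also allow noise floors, as in $b_0+b/\tau$ and $b_0+be^{-\gamma\tau}$. Different sensors may follow different laws.

### 2.2 Design problems

Let $p(\mathcal S,\tau)$ be the steady-state error variance with active set $\mathcal S\ne\emptyset$, and write $p(\tau)=p(\mathcal N,\tau)$. The following are Problems 1 and 3 of Ballotta et al. (2020a).

**Problem 1 (Delay design).** Minimize $p(\tau)$ over $\tau\in I_1\times\dots\times I_N$.

**Problem 2 (Selection and delay design).** Minimize $p(\mathcal S,\tau)$ over $\mathcal S$ and $(\tau_i)_{i\in\mathcal S}$.

A noiseless measurement of age $t$ leaves the error variance $V(t)=q\int_0^te^{2au}du$. We call $\Theta=V^{-1}(p)$ the *equivalent age* of a design. Minimizing $\Theta$ is the same as minimizing $p$.

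## 3. Heterogeneous sensors: preprocessing and communication delays

In this section the fusion delays are constant. The total precision of the received data of age $s\ge0$ is

$$g(s)=\sum_i r_i(\tau_i)\,\mathbf 1[s\ge d_i(\tau_i)]. \tag{2}$$

Let $\bar s=\max_i d_i(\tau_i)$. Define the continuous function $h$ by

$$h'=h^2-a^2-qg,\qquad h(s)=\sqrt{a^2+qg(\bar s)}\quad\text{for }s\ge\bar s, \tag{3}$$

and set

$$y(s)=e^{-\int_0^s h},\qquad M(s)=\int_s^\infty y^2,\qquad m(s)=\frac{M(s)}{y(s)^2}. \tag{4}$$

The proof below shows that $y(s)^2$ is proportional to the marginal value of precision at age $s$. Thus $m(s)$ is the remaining useful lifetime of a measurement of that age.

We call $\tau$ *stationary* if $\partial_ip(\tau)=0$ whenever $\tau_i>0$, and $\partial_ip(\tau)\ge0$ whenever $\tau_i=0$.

**Theorem 1 (Optimal preprocessing, heterogeneous network).** *Let Assumptions 1 and 2 hold, and let the fusion delays be constant.*

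*(i) The steady-state error variance is differentiable in $\tau$ and equals*

$$p(\tau)=\frac{q\,e^{2aF}}{h(0)-a}+V(F). \tag{5}$$

*(ii) It has exactly one stationary point $\tau^*$, which is its unique global minimizer. This point is the unique solution of*

$$m\big(d_i(\tau_i)\big)\,\frac{r_i'(\tau_i)}{r_i(\tau_i)}=d_i'(\tau_i),\qquad i\in\mathcal N, \tag{6}$$

*where "$=$" is replaced by "$\le$" if $\tau_i=0$.*

*(iii) Suppose instead that sensor $i$ preprocesses the datum acquired at time $u$ for a time $\tau_i(u)\in I_i$, which determines the precision and arrival age of that datum. Let the schedules $\tau_i(\cdot)$ be deterministic, measurable and locally bounded. Then the error variance $p_t$ at time $t$ satisfies*

$$\liminf_{T\to\infty}\frac1T\int_0^Tp_t\,dt\ \ge\ p(\tau^*).$$

*Proof.* See Appendix A. ∎

For one sensor with $r(\tau)=\tau/b$ and $d(\tau)=\tau$, we have $m(\tau)=1/(2\sqrt{a^2+q\tau/b})$, so (6) reduces to (1).

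### 3.1 Parameter dependence of the optimal delays

By (6), $\tau^*$ does not depend on $F$ or on the sign of $a$. For power laws and a common link model, it is given by one explicit equation.

**Corollary 2 (Different processors, common link model).** *Let the fusion delays be constant, $r_i(\theta)=\theta^\gamma/b_i$ and $\tau_{c,i}(\theta)=c_0+c/\theta$, with $\gamma,b_i>0$ and $c_0,c\ge0$. Put $B=\sum_i1/b_i$. Then all the optimal delays equal the unique root $\theta>\sqrt c$ of*

$$2\Big(\theta-\frac c\theta\Big)\sqrt{a^2+qB\theta^\gamma}=\gamma.$$

*For $\gamma=1$ and $c=0$, this is (1) with $1/b$ replaced by $B$.*

*Proof.* The left side increases from $0$ to $\infty$ on $(\sqrt c,\infty)$. At a common delay $\theta$ we have $m(\bar s)=1/(2\sqrt{a^2+qB\theta^\gamma})$, so the root satisfies (6). ∎

In this setting the common delay imposed in earlier work is therefore optimal, even when processor speeds differ arbitrarily. Differences between links do separate the delays.

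**Corollary 3 (Different links).** *Let the fusion delays be constant, $r_i(\theta)=\theta/b_i$ and $\tau_{c,i}\equiv c_i$. For all values of the $b_i$, $c_i=c_j$ implies $\tau_i^*=\tau_j^*$, and*

$$c_i<c_j\quad\Longrightarrow\quad 0<\tau_i^*-\tau_j^*<c_j-c_i.$$

*Proof.* By (6), the age $s_i=\tau_i^*+c_i\le\bar s$ satisfies $\tau_i^*=m(s_i)$ and $s_i-m(s_i)=c_i$. By Lemma 8 in Appendix A, $m$ is strictly decreasing on $[0,\bar s]$. So equal $c_i$ give equal ages, while $c_i<c_j$ gives $s_i<s_j$ and $\tau_i^*>\tau_j^*$. ∎

A sensor with a slower link should compute for less time, but it should make up only part of the difference.

### 3.2 Computing the optimal delays

Suppose in addition that each $\log r_i$ is strictly concave and that $r_i'/r_i\to0$ at infinity, as for power laws. For $\mu>0$, define

$$\pi_i(\mu)=\operatorname*{arg\,max}_{\theta\in I_i}\ \{\mu\log r_i(\theta)-d_i(\theta)\},\qquad D_i=d_i\circ\pi_i.$$

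For example, $\pi_i(\mu)=\mu$ in the setting of Corollary 3.

Given a guess $G>0$ of the total precision, perform the following *sweep*.

1. Start at large $s$ with $g=G$, $h=\sqrt{a^2+qG}$ and $m=1/(2h)$.
2. Integrate $h'=h^2-a^2-qg$ and $m'=2hm-1$ towards $s=0$. The solutions are elementary while $g$ is constant.
3. When $s=D_i(m(s))$, record $\tau_i(G)=\pi_i(m(s))$ and replace $g$ by $(g-r_i(\tau_i(G)))^+$.

Let $\Lambda(G)=\sum_ir_i(\tau_i(G))$.

**Proposition 4 (Reduction to one monotone equation).** *Under the hypotheses of Theorem 1 and of this subsection, the sweep records each sensor exactly once, and each $\tau_i(G)$ is nonincreasing in $G$. The equation $G=\Lambda(G)$ has a unique root $G^*$, which lies between $G$ and $\Lambda(G)$ for every $G>0$. Moreover, $\tau(G)\to\tau(G^*)=\tau^*$ as $G\to G^*$.*

*Proof.* See Appendix B. ∎

Bisection on the single number $G$ thus gives convergent upper and lower bounds for all $N$ optimal delays.

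### 3.3 Other preprocessing and fusion models

Log-concavity is exactly the condition on a precision law that excludes suboptimal stationary points for all system parameters.

**Proposition 5 (Necessity of log-concavity).** *Consider one sensor that satisfies Assumption 1 and has no communication or fusion delay. If $\log r$ is not concave, then for some $a$ and $q$ the variance has a stationary point that is not a global minimizer.*

*Proof.* By (A.5), which uses only Assumption 1, $p'(\theta)$ has the sign of $2\sqrt{a^2+qr(\theta)}-r'(\theta)/r(\theta)$. Choose $\theta_1<\theta_2$ with $(r'/r)(\theta_1)<(r'/r)(\theta_2)$. Take $2|a|$ strictly between these two values, and take $q$ small. Then $p'(\theta_1)>0>p'(\theta_2)$. The maximum of $p$ on $[\theta_1,\theta_2]$ is therefore interior and exceeds $p(\theta_1)$. ∎

**Remark (Variable fusion delays).** Theorem 1(ii) can fail when the fusion delays vary. Take $a=0$, $q=1$, and two identical sensors with $r_i(\theta)=d_i(\theta)=\theta$ and $f_i(\theta)=4/\theta$. A common delay $\theta$ gives $p>\theta+8/\theta>5.6$. The delays $(2,8)$ give $p\le2+1/\sqrt2+5/2<5.3$, even if the data of the second sensor are ignored. By symmetry, there cannot be a unique minimizer.

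## 4. Sensor selection: preprocessing, communication, and fusion delays

We now turn to Problem 2. Let $\Theta_{\rm opt}$ be the infimum of the equivalent age over all designs. It is positive, because no design beats the optimum of Theorem 1 for the full network with $F=0$.

Let $u_i(s)=\max\{\theta\in I_i:d_i(\theta)\le s\}$ whenever this set is nonempty, so that $d_i(u_i(s))=s$. This function is explicit for both communication models of Section 2. We count as one *operation* a real arithmetic operation, a comparison, a rounding, or an evaluation of an elementary function or of $r_i,r_i',d_i,d_i',f_i,u_i$.

**Theorem 6 (Optimal selection).** *Let Assumptions 1 and 2 hold. Let $\varepsilon\in(0,1)$, and let $\Theta_0$ be the equivalent age of any initial design.*

*(i) Problem 2 is NP-hard, even with $a=0$, $q=1$, $r_i(\theta)=\theta/b_i$, no communication delays, constant fusion delays, and rational data.*

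*(ii) If the fusion delays are constant, a design with $\Theta\le(1+\varepsilon)\Theta_{\rm opt}$ can be found in $(2N/\varepsilon)^{O(1)}\log(2\Theta_0/\Theta_{\rm opt})$ operations.*

*(iii) For arbitrary nonincreasing fusion delays, such a design can be found in $(2N/\varepsilon)^{O(\varepsilon^{-1}\log(2/\varepsilon))}\log(2\Theta_0/\Theta_{\rm opt})$ operations.*

*Proof.* See Appendix C. ∎

**Remark (Guarantee for the variance).** If $a\le0$, then $V$ is concave, so the variance is also within a factor $1+\varepsilon$ of optimal. If $a>0$, then $V((1+\varepsilon)\Theta)\le(1+\varepsilon)e^{2a\varepsilon\Theta}V(\Theta)$. The same guarantee then follows by running the algorithm with accuracy $\varepsilon/(2+4a\Theta_0)$.

## 5. Limits of the extension to multi-variate systems

Let $x_t\in\mathbb R^n$ have independent Brownian components with positive intensities. Sensor $i$ measures $C_ix_t$, where $C_i$ is diagonal, with noise intensity $\tau_i^{-1}I$. All sensors are active, and there are no communication or fusion delays. The cost is the trace of the steady-state error covariance.

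**Theorem 7 (Vector states).** *In this model:*

*(i) For every $R>4$ there is an instance with $n=2$ and two identical sensors in which every common delay costs at least $R$, while some pair of distinct delays costs at most $4$. In particular, there is no unique minimizer.*

*(ii) For every fixed integer $k\ge1$, it is NP-hard to approximate the optimal cost of rational instances within a factor $2^{n^k}$.*

*Proof.* See Appendix D. ∎

When the components have different time scales, the sensors must specialize, and assigning their roles is a combinatorial problem.

## 6. Conclusions

For a scalar state, log-concave precisions, convex communication delays and constant fusion delays, the single-sensor theorem extends to heterogeneous networks. The optimum is unique, is determined by first-order conditions, and cannot be improved on average by open-loop scheduling. Sensor selection makes the problem NP-hard, but it remains approximable to any accuracy. For vector states of unbounded dimension, approximation is itself NP-hard. We leave open whether variable fusion delays admit a fully polynomial scheme, and whether a scheme exists for each fixed state dimension.

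## Appendix A. Proof of Theorem 1

A *profile* is a nonnegative, nondecreasing, right-continuous step function $g\not\equiv0$ on $[0,\infty)$ with finitely many steps. Let $\bar s$ be the first age from which it is constant. Define $h,y,M,m$ by (3)–(4), and put $H(g)=h(0)$. Tildes refer to a second profile $\tilde g$.

**Lemma 8.** *For every profile, $h>|a|$. On $[0,\bar s]$, $h$ is strictly increasing and $m$ is strictly decreasing, and both are constant afterwards. If $\tilde g\ge g$ on $[\sigma,\infty)$, then $\tilde h\ge h$ and $\tilde m\le m$ there.*

*Proof.* On an interval where $g$ is constant, (3) has the equilibrium $\sqrt{a^2+qg}$. A solution that starts above it at the right endpoint stays above it, and decreases strictly as $s$ decreases. The equilibria decrease from each interval to the one on its left. Backward induction from $\bar s$ gives the claims on $h$. The monotonicity of $m$ follows from

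$$m(s)=\int_0^\infty\exp\Big(-2\int_0^u h(s+v)\,dv\Big)du.$$

The bounded function $\tilde h-h$ satisfies $(\tilde h-h)'=(\tilde h+h)(\tilde h-h)-q(\tilde g-g)$. Hence

$$\tilde h(s)-h(s)=q\int_s^\infty e^{-\int_s^u(h+\tilde h)}\,(\tilde g-g)(u)\,du. \tag{A.1}$$

Together with the formula for $m$, this gives the comparison. ∎

**Step 1: the variance.** Fix the current time $t$, and run the Kalman–Bucy filter over the acquisition times of the usable data. At acquisition time $t-F-s$, its variance obeys

$$\dot P=2aP+q-g(s)P^2.$$

Therefore $a+q/P$, as a function of $s$, solves the differential equation in (3). Up to time $t-F-\bar s$ the precision is constant. So the value of $a+q/P$ at $s=\bar s$ tends to $\sqrt{a^2+qg(\bar s)}$ as $t\to\infty$. The limiting variance at time $t-F$ is thus $q/(H(g)-a)$, and prediction over the remaining time $F$ gives (5). This computation holds for any active set and any fusion law.

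For constant $F$, $p$ is a smooth function of $H$ with negative derivative. It therefore suffices to maximize $H$.

**Step 2: an exact comparison formula.** Let $\eta$ be $C^1$ with $\eta(0)=1$. Let $\tilde h$ solve $\tilde h'=\tilde h^2-a^2-q\tilde g$ on $[0,t]$, where $\tilde g$ is any bounded measurable function. Integrating $-(\tilde h\eta^2)'$ gives

$$\tilde h(0)=\tilde h(t)\eta(t)^2+\int_0^t\big[\eta'^2+(a^2+q\tilde g)\eta^2-(\eta'+\tilde h\eta)^2\big]ds. \tag{A.2}$$

Write $\mathcal E_g(\eta)=\int_0^\infty[\eta'^2+(a^2+qg)\eta^2]\,ds$. For a profile $g$, (A.2) gives $H(g)\le\mathcal E_g(\eta)$ for compactly supported $\eta$, and $H(g)=\mathcal E_g(y)$. Since $y$ and $y'$ decay exponentially, cutting off $y$ shows that

$$H(g)=\inf\{\mathcal E_g(\eta):\ \eta(0)=1,\ \eta\in C^1\text{ compactly supported}\}. \tag{A.3}$$

Now apply (A.2) to a second profile $\tilde g$, with $\eta=y$ and $t\to\infty$. We obtain

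$$H(\tilde g)-H(g)=q\int_0^\infty y^2(\tilde g-g)-\int_0^\infty y^2(\tilde h-h)^2.$$

Let $g$ and $\tilde g$ come from the delays $\tau$ and $\tilde\tau$. Define $\phi_i(\theta)=r_i(\theta)M(d_i(\theta))$, where $M$ is held fixed and belongs to $g$. The identity becomes

$$H(\tilde g)-H(g)=q\sum_i\big[\phi_i(\tilde\tau_i)-\phi_i(\tau_i)\big]-\int_0^\infty y^2(\tilde h-h)^2. \tag{A.4}$$

**Step 3: the gradient.** As $\tilde\tau\to\tau$, the difference $\tilde g-g$ is bounded, and it is $O(|\tilde\tau-\tau|)$ outside a set of measure $O(|\tilde\tau-\tau|)$. The kernel in (A.1) is at most $e^{-h(0)(u-s)}$, so $\|\tilde h-h\|_\infty=O(|\tilde\tau-\tau|)$. The last term of (A.4) is therefore of second order. Hence $H$ is differentiable, with

$$\partial_iH=q\,\phi_i'(\tau_i),\qquad \phi_i'=r_i\,y(d_i)^2\Big[m(d_i)\frac{r_i'}{r_i}-d_i'\Big]. \tag{A.5}$$

This completes (i), and shows that stationarity is equivalent to (6).

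**Step 4: existence.** Take a sequence of delay vectors along which $H$ tends to its supremum, with profiles $g_j$. Pass to a subsequence on which each coordinate converges in $[0,\infty]$.

If the limit of coordinate $i$ lies in $I_i$, call it $\tau_i^\circ$. The $i$th term of (2) then converges boundedly almost everywhere. Otherwise, Assumption 1 and $d_i(\theta)\ge\theta$ show that this term tends to zero uniformly on compact sets. In that case choose $\tau_i^\circ\in I_i$ arbitrarily.

Let $g^\circ$ be the profile of $\tau^\circ$. For every $\eta$ in (A.3),

$$\sup H\le\lim_j\mathcal E_{g_j}(\eta)\le\mathcal E_{g^\circ}(\eta).$$

So $\tau^\circ$ maximizes $H$, and in particular it is stationary.

**Step 5: global optimality and uniqueness.** By Lemma 8, $(\log M)'=-1/m$ is negative and nonincreasing. Thus $\log M$ is decreasing and concave. Since $d_i$ is convex and $\log r_i$ is concave, each $\phi_i$ is log-concave.

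Let $\tau$ be any stationary point. By (A.5) and log-concavity, $\tau_i$ maximizes $\phi_i$ on $I_i$. By (A.4), $\tau$ maximizes $H$ globally. We claim further that

$$\tau_i\text{ is the only maximizer }\theta\text{ of }\phi_i\text{ with }d_i(\theta)\le\bar s. \tag{A.6}$$

At any maximizer $\phi_i'\le0$, so $d_i'>0$ by (A.5). Between two maximizers as in (A.6), $d_i'$ is therefore positive and nondecreasing, and $d_i\le\bar s$. By Lemma 8,

$$(\log\phi_i)'=\frac{r_i'}{r_i}-\frac{d_i'}{m(d_i)}$$

is strictly decreasing there. But a concave function is constant between two maximizers. This proves (A.6).

If $\tilde\tau$ also maximizes $H$, then (A.4) forces $\tilde h=h$, and it forces each $\tilde\tau_i$ to maximize $\phi_i$. From $\tilde h=h$ we get $\tilde g=g$, so $d_i(\tilde\tau_i)\le\bar s$. By (A.6), $\tilde\tau=\tau$. This proves (ii).

**Step 6: time-varying schedules.** Adding $F$ to every communication delay, we may assume $F=0$. Let $y$, $\phi_i$ and $H^*$ belong to $\tau^*$. Then

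$$H^*=\mathcal E_0(y)+q\sum_i\phi_i(\tau_i^*)=a+\frac q{p(\tau^*)}.$$

Under the schedule, the precision of the usable data of age $s\le t$ at time $t$ is

$$g_t(s)=\sum_ir_i(\tau_i(t-s))\,\mathbf 1\big[s\ge d_i(\tau_i(t-s))\big].$$

As in Step 1, the filter gives a solution $\tilde h$ on $[0,t]$ for $\tilde g=g_t$, with $\tilde h(t)=a+q/p_0$ and $\tilde h(0)=a+q/p_t$. By (A.2) with $\eta=y$,

$$a+\frac q{p_t}\le\Big|a+\frac q{p_0}\Big|\,y(t)^2+\mathcal E_0(y)+q\int_0^ty^2g_t\,ds.$$

Substituting $u=t-s$, and using that $\tau_i^*$ maximizes $\phi_i$, we find

$$\int_0^T\!\!\int_0^ty^2g_t\,ds\,dt\le\sum_i\int_0^T\phi_i(\tau_i(u))\,du\le T\sum_i\phi_i(\tau_i^*).$$

Since $y^2$ is integrable, it follows that $T^{-1}\int_0^Tp_t^{-1}dt\le1/p(\tau^*)+O(1/T)$. By Cauchy–Schwarz, $\int_0^Tp_t\,dt\cdot\int_0^Tp_t^{-1}dt\ge T^2$. This proves (iii). ∎

## Appendix B. Proof of Proposition 4

The objective defining $\pi_i$ is strictly concave and tends to $-\infty$ at each open end of $I_i$. So $\pi_i$ is well defined and continuous. It is nondecreasing because $\log r_i$ is increasing. Its first-order condition shows that it takes values in the interval where $d_i'>0$. Hence $D_i$ is continuous and nondecreasing. The same condition shows that (6) is equivalent to

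$$\tau_i=\pi_i\big(m(d_i(\tau_i))\big),\qquad i\in\mathcal N. \tag{B.1}$$

**The sweep is well defined.** At every stage, the function $g$ built so far is the tail of a profile. By Lemma 8, $s-D_i(m(s))$ is continuous and strictly increasing in $s$. It is positive for large $s$ and nonpositive at $s=0$. So each sensor is recorded exactly once, at the unique root $s_i=d_i(\tau_i(G))$.

By induction over these roots in decreasing order, $\tau(G)$ is the only vector $\tau$ that satisfies (B.1) with $m$ computed from the profile

$$g(s)=\Big(G-\sum_{i:\,d_i(\tau_i)>s}r_i(\tau_i)\Big)^+. \tag{B.2}$$

For $G^*=\sum_ir_i(\tau_i^*)$ and $\tau=\tau^*$, the profiles (B.2) and (2) agree. Thus $\tau(G^*)=\tau^*$ and $\Lambda(G^*)=G^*$.

**Monotonicity.** Compare the sweeps for $G<\tilde G$. Let $\sigma\ge0$ be the least age such that $\tilde g\ge g$ on $[\sigma,\infty)$. If $\tilde s_i\ge\sigma$, Lemma 8 gives

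$$\tilde s_i=D_i(\tilde m(\tilde s_i))\le D_i(m(\tilde s_i)).$$

Hence $\tilde s_i\le s_i$, and so $\tilde\tau_i\le\tau_i$. If $\sigma>0$, then immediately to the left of $\sigma$,

$$\tilde g=\Big(\tilde G-\sum_{\tilde s_i\ge\sigma}r_i(\tilde\tau_i)\Big)^+\ge\Big(G-\sum_{s_i\ge\sigma}r_i(\tau_i)\Big)^+=g.$$

This contradicts the choice of $\sigma$. So $\sigma=0$, and $\tilde\tau_i\le\tau_i$ for all $i$. Thus $\Lambda$ is nonincreasing, which gives the uniqueness of $G^*$ and the stated bracket.

**Convergence.** Let $G\to G^*$ monotonically. Then $\tau(G)$ converges monotonically to an admissible vector $\hat\tau$. By (A.1), the functions $h$, and hence $m$, converge uniformly to those of the profile (B.2) for $(G^*,\hat\tau)$. Condition (B.1) passes to the limit, so $\hat\tau=\tau(G^*)$. ∎

## Appendix C. Proof of Theorem 6

### C.1 Hardness

Subset Sum asks whether some of the given positive integers $w_1,\dots,w_N$ sum to a given $W>0$. It is NP-complete (Garey and Johnson, 1979). Set $b_i=4W/w_i$ and $f_i=w_i/W$.

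For a nonempty set $\mathcal S$, let $z=\sum_{i\in\mathcal S}w_i/W$. By Corollary 2 with $B=z/4$, all its optimal delays equal $\theta=z^{-1/3}$. By (5), its optimal variance is

$$\theta+(B\theta)^{-1/2}+z=3z^{-1/3}+z.$$

This is at least $4$, with equality exactly when $z=1$. So the optimum is at most $4$ if and only if the Subset Sum instance has a solution. This proves (i).

### C.2 Perturbation of profiles

Define

$$\chi(t)=q\,\frac{\sinh^2(at)}{a^2},\qquad \vartheta(s)=\int_{h(s)}^\infty\frac{dz}{z^2-a^2},\qquad \Psi(g)=\vartheta(0).$$

Here and below, expressions at $a=0$ are understood as limits. We have $h=a\coth(a\vartheta)$ and $(h^2-a^2)/q=1/\chi(\vartheta)$. From (3) and (5),

$$\vartheta'=g\,\chi(\vartheta)-1,\qquad \Theta=\Psi(g)+F. \tag{C.1}$$

By Lemma 8, $\vartheta$ is nonincreasing in $s$, and $\Psi$ is nonincreasing in $g$. Delaying a profile by $\delta$ adds $\delta$ to $\Psi$. Since $\chi$ is increasing, the flow of (C.1) towards smaller $s$ preserves order and does not expand distances.

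Put $E(g)=1/\chi(\Psi(g))$, and $E(0)=0$.

**Lemma 9.** *Let $g$ be a profile.*

*(a) For $\delta>0$, $\Psi(\min\{g,1/\chi(\delta)\})\le\Psi(g)+\delta$.*

*(b) For $\beta\ge1$ and $\alpha\ge0$, $E(\beta g+\alpha)\le\beta E(g)+\alpha$. This also holds for $g=0$.*

*(c) If $\Psi(g)\le U<T$, then $E(\min\{g,g(T)\})\ge(1-e^{-2(T-U)/U})E(g)$.*

*Proof.* (a) At the first age where the cap is reached, if there is one, the new trajectory equals $\delta$. At smaller ages the two profiles agree, so order preservation and nonexpansion give the claim.

(b) Put $\varrho=(h^2-a^2)/q$. By (3), $(y^2\varrho)'=g\,(y^2)'$. Let $g$ have jumps $\Delta_j$ at ages $s_j$, counting $g(0)$ as a jump at $0$. Integration gives

$$E(g)=\varrho(0)=\sum_j\Delta_j\,y(s_j)^2. \tag{C.2}$$

Replacing $g$ by $\beta g+\alpha$ does not increase $y$, by Lemma 8. This gives (b). For $g=0$, note that $E(\alpha)=\alpha$.

(c) The terms of (C.2) with $s_j>T$ sum to at most $-\int_T^\infty g\,(y^2)'=y(T)^2\varrho(T)$. Moreover,

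$$\big(\log(y^2\varrho)\big)'=-2hg/\varrho=-2h\,(1+\vartheta').$$

Here $1+\vartheta'=g\chi(\vartheta)\ge0$, $h\ge1/\vartheta\ge1/U$, and $\int_0^T(1+\vartheta')\ge T-U$. Thus $g(T)>0$, and those terms sum to at most $e^{-2(T-U)/U}E(g)$. Removing their jumps does not decrease $y$. Applying (C.2) to the truncated profile gives (c). ∎

### C.3 Discretization

Let $U$ be the equivalent age of a known design. Put $\xi=\varepsilon/52$ and $\delta=\xi U$. We will find a design with

$$\Theta\le\Theta_{\rm opt}+13\delta=\Theta_{\rm opt}+\varepsilon U/4. \tag{C.3}$$

This suffices. If $\Theta\le U/2$, we replace $U$ by $\Theta$ and repeat. Otherwise (C.3) gives $\Theta_{\rm opt}\ge U/4$, and hence $\Theta\le(1+\varepsilon)\Theta_{\rm opt}$. There are at most $\log_2(2\Theta_0/\Theta_{\rm opt})$ rounds.

Set

$$K=\Big\lceil\frac{1+\log(1/\xi)}{\xi}\Big\rceil,\qquad J=N+K+1,\qquad \omega=\xi(1+|a|U),$$

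$$g_{\max}=\frac1{\chi(\delta)},\qquad g_{\min}=\frac{\xi e^{-\omega}}{2J\chi(2U)}.$$

Let $\mathcal L$ consist of $0$ and the numbers $g_{\min}e^{j\omega/J}\le g_{\max}$, for integers $j\ge0$. Since $(\log\chi)'(t)=2|a|\coth(|a|t)$, we have

$$|a|+1/t\le(\log\chi)'(t)\le2|a|+2/t.$$

The upper bound gives $|\mathcal L|=O(J\xi^{-1}\log(J/\xi))$, uniformly in $a$ and $U$. The lower bound gives $(\log\chi)'\ge\omega/(3\delta)$ on $(0,3U]$. Hence, for $j\in\{1,2\}$,

$$\Psi(g_1)\le2U\ \text{ and }\ E(g_2)\ge e^{-j\omega}E(g_1)\quad\Longrightarrow\quad\Psi(g_2)\le\Psi(g_1)+3j\delta. \tag{C.4}$$

We say that sensor $i$ uses *slot* $k\in\{0,\dots,K\}$ if its preprocessing delay is $u_i(k\delta)$. Take any *reference design* with equivalent age at most $U$ and profile $g$. We modify it in four steps, none of which increases its fusion delay.

1. Drop the sensors of age greater than $K\delta$. By Lemma 9(c), $E$ is multiplied by at least $1-\xi^2\ge e^{-\omega}$. By (C.4), $\Psi$ increases by at most $3\delta$.

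2. Move each remaining sensor to slot $\lceil d_i(\tau_i)/\delta\rceil$. Its preprocessing delay and precision do not decrease, and its age increases by at most $\delta$. So $\Psi$ increases by at most $\delta$. Call the new profile $\bar g$.

3. Let $g^c=\min\{\bar g,g_{\max}\}$. By Lemma 9(a), $\Psi(g^c)\le\Psi(g)+5\delta\le2U$.

4. Compute each value $\bar g(k\delta)$ by at most $J$ additions of nonnegative terms, rounding down to $\mathcal L$ after each addition. The two algorithms below do this in different orders, and both produce a nondecreasing step function $\hat g\le\bar g$.

One rounding maps $z$ to at least $e^{-\omega/J}\min\{z,g_{\max}\}-g_{\min}$. By induction, $\hat g\ge e^{-\omega}g^c-Jg_{\min}$. Lemma 9(b) and $E(g^c)\ge1/\chi(2U)$ now give

$$E(\hat g)\ge e^{-\omega}E(g^c)-Jg_{\min}\ge(1-\xi/2)\,e^{-\omega}E(g^c)\ge e^{-2\omega}E(g^c).$$

In particular $\hat g\ne0$, and by (C.4),

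$$\Psi(\hat g)\le\Psi(g)+11\delta. \tag{C.5}$$

### C.4 Nonincreasing fusion delays

Process the sensors one at a time, either dropping each sensor or assigning it an available slot. Represent a partial design by a vector $\hat g\in\mathcal L^{K+1}$, initially zero. Assigning slot $k$ to sensor $i$ adds $r_i(u_i(k\delta))$ to the entries $k,\dots,K$, which are then rounded down to $\mathcal L$. This preserves the monotonicity of the entries.

After each sensor, keep for each vector one partial design of least fusion delay. By induction, the final vector of the modified reference design is stored with no greater fusion delay. The true profile of a stored design dominates its vector. By (C.5), the best stored design is within $11\delta$ of every reference design, so it satisfies (C.3).

The work is $|\mathcal L|^{K+1}$ times a polynomial in $N/\varepsilon$. This proves (iii).

### C.5 Constant fusion delays

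To avoid storing whole profiles, we process the slots in order. The difficulty is to ensure that no sensor is used twice without remembering an arbitrary set of sensors. Theorem 1 resolves it.

**A small family of sets.** Take an optimal design $(\mathcal S,\tau)$ as the reference. It exists by Theorem 1 applied to each subset. Let $m$ and $\phi_i$ belong to its profile. For every $i\in\mathcal N$, define

$$\ell_i(s)=\frac{d_i'\,r_i}{r_i'}\big(u_i(s)\big),$$

with $\ell_i(s)=-\infty$ if $u_i(s)$ is undefined. We claim that for $i\in\mathcal S$,

$$d_i(\tau_i)\le s\quad\Longleftrightarrow\quad\ell_i(s)\ge m(s). \tag{C.6}$$

If $u_i(s)$ is undefined, both sides are false. Otherwise, by (A.5), the right side says that $\phi_i'(u_i(s))\le0$. If $s\ge d_i(\tau_i)$, then $u_i(s)\ge\tau_i$, and this inequality follows from log-concavity. If $s<d_i(\tau_i)$, then $u_i(s)<\tau_i$, because $d_i$ increases beyond $\tau_i$. The inequality would then make $u_i(s)$ a second maximizer of $\phi_i$, contrary to (A.6). This proves (C.6).

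Put $A_k=\{i\in\mathcal N:\ell_i(k\delta)\ge m(k\delta)\}$ and $A_{-1}=\emptyset$. By Assumption 2, $\ell_i$ is nondecreasing once it is positive. Since $m$ is positive and nonincreasing, $A_{k-1}\subseteq A_k$. By (C.6), every reference sensor moved to slot $k$ lies in $A_k\setminus A_{k-1}$.

Although $m$ is unknown, $A_k$ belongs to the computable family

$$\mathcal A_k=\big\{\{i:\ell_i(k\delta)\ge\mu\}:\ \mu>0\big\},$$

which has at most $N+1$ members.

**A shortest-path problem.** Round each $f_i$ up to a multiple of $\delta/N$. Let $\Phi_z$ be the flow of (C.1) over a length $\delta$ towards smaller $s$, with $g\equiv z$. It has an elementary closed form.

Build a graph with layers $k=0,\dots,K$. A node in layer $k$ is a triple $(A,z,v)$, where $A\in\mathcal A_k$, $z\in\mathcal L$, and $v\le2U$ is a positive multiple of $\delta/(K+1)$. Add a source in layer $-1$, with $A=\emptyset$ and $z=0$.

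Join $(A,z,v)$ in layer $k-1$ to $(A',z',v')$ in layer $k$ if

$$A\subseteq A',\qquad z\le z',\qquad\text{and, for }k\ge1,\quad v\ge\Phi_z(v').$$

The length of this arc is the least rounded fusion delay of a subset of $A'\setminus A$ whose precisions in slot $k$ sum to at least $z'-z$. Omit the arc if there is no such subset with rounded fusion delay at most $2U$. If $k=0$, add $v'$ to the length. The terminal nodes are the nodes of layer $K$ with $z\chi(v)\ge1$.

Each arc length is found exactly by the knapsack recursion, which stores the largest precision for each of the $O(N/\xi)$ possible fusion totals. The graph can therefore be built, and a shortest path found, in $(2N/\varepsilon)^{O(1)}$ operations.

**Every path gives a design.** Along a path from the source to a terminal node, the chosen subsets are disjoint. They define a design whose profile dominates the step function with values $z_0,\dots,z_K$. By the terminal condition and order preservation, the trajectory of this step function satisfies $\vartheta(k\delta)\le v_k$ for $k=K,\dots,0$. By (C.1), the equivalent age of the design is at most the length of the path.

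**The reference design gives a short path.** Use the sets $A_k$. Obtain $z_k$ by adding the total precision in slot $k$ to $z_{k-1}$ and rounding down to $\mathcal L$. The resulting profile $\hat g$ satisfies (C.5).

Obtain $v_K$ by rounding $\chi^{-1}(1/z_K)$ up to the grid, and $v_{k-1}$ by rounding $\Phi_{z_{k-1}}(v_k)$ up to the grid. By nonexpansion, the $K+1$ rounding errors accumulate to at most $\delta$. Hence

$$v_k\le\Psi(\hat g)+\delta\le\Psi(g)+12\delta\le2U.$$

Rounding the fusion delays adds at most another $\delta$. So this path exists and has length at most $\Theta_{\rm opt}+13\delta$. A shortest path therefore satisfies (C.3), which proves (ii). ∎

## Appendix D. Proof of Theorem 7

Set Splitting asks whether $\mathcal N$ can be two-colored so that no member of a given family $\mathcal F$ of nonempty subsets is monochromatic. It is NP-complete for sets of size at most three (Garey and Johnson, 1979, problem SP4).

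Given $R>4$, put $L=3R^3$. For each set in $\mathcal F$, create two state components, observed exactly by the sensors in that set:

- a *fast* component, with process noise intensity $1$ and measurement gain $1$;
- a *slow* component, with process noise intensity $1/L$ and measurement gain $1/L$.

Thus $n=2|\mathcal F|$, and the filter decouples across components. By (5), one sensor with delay $\theta$ alone achieves the variance $\theta+\theta^{-1/2}$ on a fast component, and $\theta/L+\sqrt{L/\theta}$ on a slow one. Additional sensors cannot increase these variances.

Suppose that $\mathcal F$ can be split. Give delay $1$ to one color and delay $L$ to the other. Every component then has variance at most $2$, so the cost is at most $2n$.

Now take any delays, and color each sensor according to whether $\tau_i\le R$. Suppose that some set is monochromatic. If all its delays exceed $R$, its fast component is unobserved during the last $R$ time units and has variance at least $R$. If all its delays are at most $R$, its slow component receives total precision at most $3R/L^2$. Even without any delay, the variance of that component would be at least

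$$\sqrt{\frac{1/L}{3R/L^2}}=R.$$

In both cases the cost is at least $R$.

For (i), take $\mathcal F=\{\{1,2\}\}$. The two sensors are identical, the delays $(1,L)$ cost at most $4$, and any common delay costs at least $R$. A unique minimizer would have equal entries by symmetry, so there is none.

For (ii), take $R=2n\cdot2^{n^k}+1$. The instance has polynomial bit length. Its optimal cost is at most $2n$ if $\mathcal F$ can be split, and greater than $2n\cdot2^{n^k}$ otherwise. ∎
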